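\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\U}{\operatorname{U}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\PM}{\operatorname{pm}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kb}[1]{|#1\rangle\langle#1|}
\newcommand{\N}{^{\otimes N}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Unitary symmetry and the existence of\\ optimal quantum estimation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

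\begin{document}
\maketitle

\begin{abstract}
An estimation scheme is asymptotically optimal, in the sense of Keyl, if its large deviation rate function
dominates that of every competitor at every input state and every estimate. Such schemes are known for the
spectrum of a $d$-level state and, among $\U(d)$-covariant schemes, for the state itself. We determine how
far these two results extend. Let $K$ be any closed subgroup of $\U(d)$ and $p$ any continuous,
$K$-equivariant function on the set of all states. We prove that there is an optimal scheme among the
$K$-covariant schemes for $p$ if and only if $K$ is the whole unitary group up to phases, or $p(\rho)$
depends only on the spectrum of $\rho$ and on the orbit of its moment map under the identity component of
$K$. One single-copy formula gives the optimal rate function in both cases. In particular, no smaller
unitary symmetry group admits an optimal scheme for the full density matrix. We also disprove Keyl's
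conjecture that his rate function is the largest lower semicontinuous one.
\end{abstract}

\section{Introduction}

Suppose that $N$ copies of a $d$-level system are prepared in an unknown state $\rho$, and that we want to
know some quantity $p(\rho)$, such as an entropy, a spin vector or $\rho$ itself. For a good estimator, the
probability of an answer close to a wrong value $x$ behaves like $\exp(-NI(\rho,x))$. The rate function $I$
depends on the estimator, and the strongest form of optimality is that a single estimator maximizes it at
all pairs $(\rho,x)$ at once. For continuous functions of a distribution on a finite set such an estimator
always exists: by Bahadur's bound \cite{Bahadur} and Sanov's theorem it suffices to evaluate $p$ at the
empirical distribution.

Keyl \cite{Keyl} posed the corresponding quantum problem for a general function $p$, with and without
covariance under $\U(d)$. The earlier results which concern us fall into three groups.
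1.~For the spectrum of $\rho$, the measurement of Young frames \cite{KW} is optimal among all schemes
\cite{Hayashi,Keyl}.
2.~For the full density matrix, Keyl constructed a covariant scheme and computed its rate function $\hat I$.
Grootveld, Maloney, Pollack and Wu \cite{GMPW} recently proved his conjectures that this scheme is optimal
among covariant ones, and that without covariance the supremum of all rate functions is the relative
entropy. The latter is not itself a rate function \cite{Keyl}. A related failure of universality occurs in
the quantum Sanov theorem \cite{Sanov}, and tests derived from $\U(d)$-covariant measurements are analyzed
in \cite{HC}.
3.~For other compact groups, invariant tests were studied by Hiai, Mosonyi and Hayashi \cite{HMH}.
Botero, Christandl and Vrana \cite{BCV} and Franks and Walter \cite{FW} extended Keyl's measurement and its
large deviation analysis to moment maps.

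It is natural to expect that the two optimality theorems belong to a large family, containing for instance
an optimal covariant estimator for every moment map. In this paper we find the whole family, for all closed
subgroups $K\subset\U(d)$ and all continuous equivariant functions on the state space. The two theorems turn
out to behave very differently. The one about the spectrum has an analog for every $K$, in which the spectrum
is supplemented by the orbit of the moment map. The one about the full state is isolated. If $K$ is, up to
phases, a proper subgroup, then \emph{no} quantity which is moved by the identity component of $K$ has an
optimal covariant scheme. For example, the mean spin vector of a spin $j$ has an optimal rotation covariant
estimator for $j=1/2$ and for no larger $j$.

The main work is the non-existence proof, because we have to exclude optimal schemes without having a usable
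formula for the rate they would attain. From the gradient of $I(\,\cdot\,,x)$ we form a matrix, in general
not Hermitian. If some invariant real polynomial takes a non-real value at this matrix, the rate can be
improved by a weak measurement of the corresponding mean-field observable. An optimal rate function
therefore satisfies a system of first order differential equations almost everywhere. These equations force
$p$ to be conserved by a large family of Hamiltonian flows, and symplectic geometry then determines $p$.

Section \ref{sec:def} fixes the terminology and Section \ref{sec:main} states the results. Section
\ref{sec:tests} relates estimation to invariant tests, Section \ref{sec:opt} constructs the optimal schemes,
and Section \ref{sec:obs} shows that they exist in no other case. The standard theorems we use are stated in
Appendix \ref{sec:app}.

\section{Basic definitions}\label{sec:def}

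We use the framework of \cite{Keyl}, with $\U(d)$ replaced by a subgroup.

\subsection{State estimation}

Let $\cH=\C^d$ with $d\ge2$, let $\cS$ be the set of density operators and $\cS^\circ$ the set of invertible
ones. The decreasingly ordered spectrum of $\rho$ is $s(\rho)$. We write $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms.

A \emph{symmetry group} is a closed subgroup $K\subset\U(d)$ which contains the group $\U(1)$ of phases
$e^{it}\one$. Phases act trivially on states and observables, so including them is no restriction, and
$K=\U(1)$ means that no symmetry is imposed. We denote the identity component by $K^0$ and the space of
generators by
\[
 \fk=\{H=H^*\,|\,e^{itH}\in K\ \forall t\in\R\}.
\]
For a symmetry group $L$ this space is called $\fl$.

\begin{defi}
A \emph{$K$-quantity} is a continuous map $p$ from $\cS$ onto a metric space $X$, which carries a continuous
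action $\alpha$ of $K$ with $p(U\rho U^*)=\alpha_U(p(\rho))$. A \emph{$K$-covariant scheme} for $p$ is a
sequence of POV measures $E_N$ on the Borel sets of $X$, acting on $\cH\N$, such that
\[
 U\N E_N(\Delta)(U^*)\N=E_N(\alpha_U\Delta)\qquad\forall U\in K .
\]
It is \emph{consistent} if $\tr(\rho\N E_N(\Delta))\to1$ for each $\rho$ and each open $\Delta\ni p(\rho)$.
\end{defi}

The space $X$ is compact, and by averaging we may take its metric to be $K$-invariant. If $K_x$ is the
stabilizer of $x\in X$, each open ball $B_r(x)$ is then $K_x$-invariant.

\subsection{Large deviations}

\begin{defi}
$\cE^K(p)$ is the set of functions $I:\cS\times X\to[0,\infty]$ such that
\begin{enumerate}
\item $I(\rho,x)=0$ if and only if $x=p(\rho)$;
\item there is a $K$-covariant scheme for which, for every $\rho\in\cS$, the measures
$\tr(\rho\N E_N(\,\cdot\,))$ satisfy the large deviation principle (LDP) with rate function
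$I(\rho,\,\cdot\,)$.
\end{enumerate}
The \emph{optimal rate function} is $\cI^K_p(\rho,x)=\sup_{I\in\cE^K(p)}I(\rho,x)$. We say that $p$ has an
\emph{asymptotically optimal} $K$-covariant scheme if $\cI^K_p\in\cE^K(p)$.
\end{defi}

Schemes with these two properties are consistent. For $K=\U(1)$ and $K=\U(d)$ we obtain the functions called
$\cI_p$ and $\cI_p^c$ in \cite{Keyl}. As in that paper the input state is always the first argument, so that
the relative entropy is
\[
 S(\rho,\sigma)=\tr\sigma(\ln\sigma-\ln\rho).
\]
We use this notation for unnormalized $\rho\ge0$ as well.

We need Keyl's scheme $(\hat E_N)$ for $p=\Id$ only through the following fact \cite[Theorem 3.2]{Keyl}. It
is $\U(d)$-covariant and has the rate function $\hat I\in\cE^{\U(d)}(\Id)$ given by
\begin{equation}\label{eq:keyl}
 \hat I\bigl(\rho,U\diag(r)U^*\bigr)=\sum_{j=1}^d\Bigl(r_j\ln r_j-(r_j-r_{j+1})\ln\PM_j(U^*\rho U)\Bigr).
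\end{equation}
Here $r_1\ge\dots\ge r_d\ge r_{d+1}=0$, $\PM_j$ is the $j$th leading principal minor, and $0\ln0=0$. The
formula shows that $\hat I$ is jointly lower semicontinuous.

\section{Summary of main results}\label{sec:main}

\subsection{The $K$-spectrum}

Let $\mu_K$ be the orthogonal projection of the Hermitian matrices onto $\fk$. Thus $\mu_K(\rho)$, the
\emph{moment map}, records the expectation values of the generators of $K$. Write $[\xi]$ for the orbit of
$\xi\in\fk$ under conjugation by $K^0$. We call
\[
 \kappa(\rho)=\bigl(s(\rho),[\mu_K(\rho)]\bigr)
\]
the \emph{$K$-spectrum} of $\rho$. It is a $K$-quantity with values in
$Z=\kappa(\cS)\subset\R^d\times\fk/K^0$.

To estimate it, let $P_Y$ be the isotypic projection of $\U(d)$ on $\cH\N$ belonging to the Young frame $Y$,
and $P_\lambda$ the isotypic projection of $K^0$ with highest weight $\lambda$. Weights are regarded as
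elements of $\fk$ by means of the trace form. The two families commute, and we put
\begin{equation}\label{eq:F}
 \hat F_N(\Delta)=\sum_{(Y/N,[\lambda/N])\in\Delta}P_\lambda P_Y .
\end{equation}
We will see that the labels of all non-zero terms lie in $Z$.

The rate functions are expressed through a variant of the relative entropy. For a symmetry group $L$ put
$\rho_H=e^{H/2}\rho e^{H/2}$ and
\begin{equation}\label{eq:SL}
 S_L(\rho,\sigma)=\lim_{\delta\downarrow0}\ \inf_{\omega\in\cS,\ \|\omega-\sigma\|_1<\delta}\
 \inf_{H\in\fl}\bigl[S(\rho_H,\omega)+\tr(\omega H)\bigr].
\end{equation}
This is lower semicontinuous in $\sigma$. For invertible $\rho$ one can simply set $\omega=\sigma$. Indeed,
$\rho\ge a\one$ implies $0\le H-\ln\rho_H\le-\ln a$ by operator monotonicity, so the infimum over $H$ is
continuous in $\omega$. For a $K$-quantity $p$ we define
\begin{equation}\label{eq:J}
 J_p(\rho,x)=\min_{\sigma\in p^{-1}(x)}S_{K_x}(\rho,\sigma).
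\end{equation}

\subsection{The classification}

\begin{thm}\label{thm:main}
For a symmetry group $K$ and a $K$-quantity $p$ the following are equivalent.
\begin{enumerate}
\item[(i)] $p$ has an asymptotically optimal $K$-covariant scheme.
\item[(ii)] Some $I\in\cE^K(p)$ coincides with $\cI_p^K$ on $\cS^\circ\times X$.
\item[(iii)] $K=\U(d)$, or $p=q\circ\kappa$ for some map $q:Z\to X$.
\end{enumerate}
If these conditions hold, then $\cI^K_p=J_p$. An optimal scheme is obtained by applying $p$ to the outcome of
$\hat E_N$ in the first case of (iii), and $q$ to the outcome of $\hat F_N$ in the second.
\end{thm}

\begin{cor}\label{cor:cases}
An asymptotically optimal $K$-covariant scheme exists
\begin{enumerate}
\item for the full density matrix if and only if $K=\U(d)$;
\item for the moment map $\mu_K$ if and only if $K=\U(d)$ or $K^0$ is abelian;
\item for a $K$-quantity $p$, when $K/\U(1)$ is finite, if and only if $p(\rho)$ depends only on $s(\rho)$.
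\end{enumerate}
\end{cor}

Item 3 holds because $\mu_K$ is constant on $\cS$ if $K^0=\U(1)$. For item 1, note that injectivity of
$\kappa$ would force $K^0=\U(1)$ and hence injectivity of $s$, which is false. For item 2, note that $\mu_K$
is a function of $\kappa$ exactly when $K^0$ acts trivially on $\mu_K(\cS)$, and that this set spans $\fk$.

Invariance of $p$ is not enough for an optimal scheme to exist, as two examples show.

\emph{Time translations.} Let $K$ be generated by the phases and the $e^{itH}$, where $H$ has integer
eigenvalues, at least three of them distinct. Then $\kappa$ consists of the spectrum and the mean energy.
Hence the free energy at any fixed temperature has an optimal scheme. The variance of the energy has none,
since there are pure states with equal means and different variances.

\emph{Local unitaries.} Let $K=\U(d_1)\otimes\U(d_2)$ with $d_1,d_2\ge2$. Then $\kappa$ consists of the spectra
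of $\rho$ and of its two marginals. Mutual information and conditional entropy have optimal schemes. No
continuous invariant function which vanishes exactly on the separable states has one, because an entangled
and a separable state can share all three spectra \cite{NK}.

\subsection{Optimal rate functions}

The proof of Theorem \ref{thm:main} needs a description of $\cI_p^K$ which is valid whether or not this
function is attained. A \emph{test} is an operator $0\le T_N\le\one$ on $\cH\N$. It is \emph{$L$-invariant} if
it commutes with $U\N$ for all $U\in L$. A sequence of tests \emph{accepts} $\sigma$ if
$\tr(\sigma\N T_N)\to1$. Consider the Stein exponent with symmetry (cf.\ \cite{HMH})
\[
 D_L(\rho,\sigma)=\sup\,\liminf_{N\to\infty}\frac{-1}N\ln\tr(\rho\N T_N),
\]
where the supremum runs over all sequences of $L$-invariant tests which accept $\sigma$. Stein's Lemma gives
$D_{\U(1)}=S$.

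\begin{thm}\label{thm:sup}
For each $K$-quantity $p$, each $\rho\in\cS$ and each $x\in X$,
\[
 \cI^K_p(\rho,x)=\min_{\sigma\in p^{-1}(x)}D_{K_x}(\rho,\sigma).
\]
The supremum defining $\cI_p^K$ does not change if it is restricted to jointly lower semicontinuous rate
functions.
\end{thm}

For $K=\U(1)$ and $p=\Id$ the formula is Theorem 1.1 of \cite{GMPW}. The last sentence then says that the
supremum $\cI^0_{\Id}$ of the lower semicontinuous rate functions equals $S$. This refutes the conjecture
$\cI^0_{\Id}=\hat I$ of \cite{Keyl}, which is listed as open in \cite{GMPW}: for distinct non-orthogonal pure
states, $S$ is infinite and $\hat I$ is finite.

For full estimation, any reduction of the symmetry makes the optimal rate jump from $\hat I$ to $S$ at generic
estimates, and every scheme misses it almost everywhere.

\begin{cor}\label{cor:jump}
If $K\ne\U(d)$, there is an open dense set $W\subset\cS$ such that, for each $\sigma\in W$,
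\begin{enumerate}
\item $\cI^K_{\Id}(\rho,\sigma)=S(\rho,\sigma)$ for all $\rho\in\cS$;
\item every $I\in\cE^K(\Id)$ satisfies $I(\rho,\sigma)<S(\rho,\sigma)$ for Lebesgue almost all $\rho$.
\end{enumerate}
\end{cor}

\section{Invariant tests}\label{sec:tests}

For a matrix $H$ on $\cH$ we write $\bar H=N^{-1}\sum_{i=1}^NH^{(i)}$ for its average over the $N$ tensor
factors.

\subsection{Upper bounds}

An invariant test commutes with the generators. This allows a change of measure before Stein's Lemma is
applied, and improves the bound of \cite[Theorem 5.2]{Keyl}.

\begin{lem}\label{lem:tilt}
If the $L$-invariant tests $T_N$ accept $\omega$, then for all $\rho\in\cS$ and $H\in\fl$
\[
 \limsup_{N\to\infty}\frac{-1}N\ln\tr(\rho\N T_N)\le S(\rho_H,\omega)+\tr(\omega H).
\]
In particular, the right hand side is non-negative.
\end{lem}

\begin{proof}
Fix $a>\tr(\omega H)$ and let $\Pi_N$ be the spectral projection of $\bar H$ for $(-\infty,a]$. Since $T_N$
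commutes with $\bar H$, the $T_N\Pi_N$ are tests. They accept $\omega$ by the law of large numbers, and
\[
 \tr(\rho_H\N T_N\Pi_N)=\tr(\rho\N T_N\Pi_Ne^{N\bar H})\le e^{Na}\tr(\rho\N T_N).
\]
By Stein's Lemma, applied to $\rho_H/\tr\rho_H$, the left hand side is at least
$\exp(-NS(\rho_H,\omega)-o(N))$. Let $a\downarrow\tr(\omega H)$. The last claim is the case $T_N=\one$.
\end{proof}

\begin{prop}\label{prop:upper}
Every consistent $K$-covariant scheme for $p$ satisfies
\begin{equation}\label{eq:lower}
 \liminf_{N\to\infty}\frac1N\ln\tr\bigl(\rho\N E_N(\Delta)\bigr)\ge-\inf_{x\in\Delta}J_p(\rho,x)
\end{equation}
for all $\rho$ and all open $\Delta\subset X$. Consequently $\cI^K_p\le J_p$.
\end{prop}

\begin{proof}
Let $B_r(x)\subset\Delta$. The tests $E_N(B_r(x))$ are $K_x$-invariant. They accept every $\omega$ in the open
set $p^{-1}(B_r(x))$, which contains $p^{-1}(x)$. Hence Lemma \ref{lem:tilt} gives (\ref{eq:lower}). If the
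scheme has rate function $I$, the large deviation upper bound now shows that the infimum of $I(\rho,\,\cdot\,)$
over the closure of $B_r(x)$ is at most $J_p(\rho,x)$. Let $r\to0$ and use lower semicontinuity.
\end{proof}

The next lemma is a version of \cite[Lemma 5.3]{Keyl} in which one sequence of tests serves for all input
states.

\begin{lem}\label{lem:shrink}
Let $I\in\cE^K(p)$, $\sigma\in\cS$ and $x=p(\sigma)$. There are $K_x$-invariant tests $T_N$ which accept
$\sigma$ and satisfy
\[
 \liminf_{N\to\infty}\frac{-1}N\ln\tr(\rho\N T_N)\ge I(\rho,x)\qquad\forall\rho\in\cS .
\]
\end{lem}

\begin{proof}
Put $T_N=E_N(B_{r_N}(x))$. By consistency these tests accept $\sigma$ if $r_N\to0$ slowly enough. For fixed
$r>0$ we eventually have $T_N\le E_N(B_r(x))$. Apply the large deviation upper bound and let $r\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sup}}

\begin{lem}\label{lem:boost}
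If $0<R<D_L(\rho,\sigma)$, there are a neighborhood $V$ of $\sigma$ and $L$-invariant tests $T_N$ such that
$\inf_{\omega\in V}\tr(\omega\N T_N)\to1$ and $\tr(\rho\N T_N)<e^{-NR}$ for large $N$. In particular,
$D_L(\rho,\,\cdot\,)$ is lower semicontinuous.
\end{lem}

\begin{proof}
Choose $R<R'<D_L(\rho,\sigma)$ and $\eta>0$ with $(1-2\eta)R'>R$. For a sufficiently large $n$ we have
$(1-2\eta)R'-n^{-1}\ln2>R$, and there is an invariant test $T$ with $\tr(\sigma^{\otimes n}T)>1-\eta$ and
$\tr(\rho^{\otimes n}T)\le e^{-nR'}$. Let $V=\{\omega\,|\,\tr(\omega^{\otimes n}T)>1-\eta\}$. Apply $T$ to
$m=\lfloor N/n\rfloor$ disjoint blocks and accept if at least $(1-2\eta)m$ blocks pass. By Chebyshev's
inequality the acceptance probability tends to one uniformly on $V$. For $\rho$ it is at most
$2^me^{-(1-2\eta)mnR'}$.
\end{proof}

Fix $\rho$ and $x$, and put $L=K_x$ and $F=p^{-1}(x)$. The minimum of $D_L(\rho,\,\cdot\,)$ on $F$ exists by
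Lemma \ref{lem:boost}, and it bounds $\cI_p^K(\rho,x)$ from above by Lemma \ref{lem:shrink}. If it is zero,
applying $p$ to the outcome of $\hat E_N$ finishes the proof. Otherwise fix $0<R<\min_FD_L(\rho,\,\cdot\,)$ and
$0<\eta<1/3$. In this case $\rho\notin F$, so $X$ has more than one point. Since $p(\one/d)$ is a fixed point,
$X$ is not a single orbit, and we can choose a $K$-orbit $O\subset X$ with $x\notin O$.

We follow the idea of \cite{GMPW} to check a preliminary estimate with repeated block tests. Two changes are
needed. The test has to depend equivariantly on the estimate, and the decision is randomized to make the
rate function lower semicontinuous.

\emph{Step 1: the tests.} For every large $n$ we construct a continuous map $\omega\mapsto T(\omega)$ from
$\cS$ to the tests on $\cH^{\otimes n}$ such that $0<T(\omega)<\one$,
\begin{gather}
 T(U\omega U^*)=U^{\otimes n}T(\omega)(U^*)^{\otimes n}\qquad\forall U\in K,\label{eq:equi}\\
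 \tr\bigl(\omega^{\otimes n}T(\omega)\bigr)>1-\eta,\quad\tr\bigl(\rho^{\otimes n}T(\omega)\bigr)<e^{-nR}
 \qquad\forall\omega\in F.\label{eq:good}
\end{gather}
Cover $F$ by finitely many neighborhoods from Lemma \ref{lem:boost}. A partition of unity gives a continuous
map $T_0$ on $F$ whose values are $L$-invariant tests and which satisfies (\ref{eq:good}). The map
$T(\omega)=\int_LT_0(U\omega U^*)\,dU$ has the same properties and is constant on $L$-orbits. An element of $K$
which sends one point of $F$ to another belongs to $L$. Therefore (\ref{eq:equi}) defines a continuous
extension of $T$ to the compact set of all $K$-conjugates of points of $F$. Extend it to $\cS$ by Tietze's
theorem, project onto the convex set of tests, and average over $K$ to restore (\ref{eq:equi}). Finally, mix
it with a small multiple of $\one/2$.

\emph{Step 2: the scheme.} Put $\theta(\rho',\omega)=\tr(\rho'^{\otimes n}T(\omega))$ and
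\[
 \Lambda(\omega,t)=\frac R\eta\bigl(\theta(\omega,\omega)-t-\eta\bigr),\qquad\Lambda_\pm=\max\{\pm\Lambda,0\}.
\]
Measure Keyl's observable on $\lfloor\eta N\rfloor$ copies, with outcome $\omega$. Divide the other copies into
as many blocks of length $n$ as possible, say $m$, and apply $T(\omega)$ to each. Let $t$ be the fraction of
blocks which pass. With probability $(1+e^{N\Lambda(\omega,t)})^{-1}$ report $p(\omega)$. Otherwise report a
point drawn from the invariant probability measure on $O$. For the finitely many $N$ for which one of the two
stages is empty, report $p(\one/d)$. By (\ref{eq:equi}) this scheme is $K$-covariant.

\emph{Step 3: the rate function.} Let $b(t,\theta)=t\ln\frac t\theta+(1-t)\ln\frac{1-t}{1-\theta}$. For the
input state $\rho'$ and given $\omega$, a possible value $t$ has probability $e^{-mb(t,\theta(\rho',\omega))}$
up to a factor in $[(m+1)^{-1},1]$. The two final decisions have probabilities $e^{-N\Lambda_+}$ and
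$e^{-N\Lambda_-}$ up to factors in $[1/2,1]$. All these exponents are uniformly continuous, since $\theta$
stays away from $0$ and $1$. Let $g:X\to\R$ be continuous. Given $\omega$, the expectation of $e^{-Ng}$ at the
reported value is therefore $\exp(-N\tilde g(\omega)+o(N))$, uniformly in $\omega$, with the continuous function
\[
 \tilde g(\omega)=\min_{0\le t\le1}\Bigl[\frac{1-\eta}n\,b\bigl(t,\theta(\rho',\omega)\bigr)
 +\min\bigl\{\Lambda_++g(p(\omega)),\ \Lambda_-+\min_Og\bigr\}\Bigr].
\]
Varadhan's theorem, applied to the distribution of $\omega$, now gives the Laplace principle and hence the
LDP. With $C=\eta\hat I(\rho',\omega)+\frac{1-\eta}nb(t,\theta(\rho',\omega))$, the rate function is
\[
 I(\rho',y)=\min\Bigl\{\min_{p(\omega)=y,\ t}(C+\Lambda_+),\ \ \iota_O(y)+\min_{\omega,\,t}(C+\Lambda_-)\Bigr\},
\]
where $\iota_O$ is $0$ on $O$ and $\infty$ elsewhere. By compactness $I$ is jointly lower semicontinuous. We
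have $C=0$ exactly for $\omega=\rho'$ and $t=\theta(\rho',\rho')$, and there $\Lambda_+=0<\Lambda_-$. Thus
$I(\rho',y)=0$ exactly for $y=p(\rho')$, and $I\in\cE^K(p)$.

At $(\rho,x)$ only the first minimum contributes, with $\omega\in F$. If $t\le1-3\eta$, then (\ref{eq:good})
gives $\Lambda\ge R$. If $t>1-3\eta$, it gives $b\ge(1-3\eta)nR-\ln2$. Hence
\[
 I(\rho,x)\ge(1-\eta)\bigl((1-3\eta)R-n^{-1}\ln2\bigr).
\]
Let $n\to\infty$, $\eta\to0$ and $R\uparrow\min_FD_L(\rho,\,\cdot\,)$. This proves Theorem \ref{thm:sup}.\qed

\section{Optimal schemes}\label{sec:opt}

In this section we show that $J_p\in\cE^K(p)$ in both cases of Theorem \ref{thm:main}(iii). By Proposition
\ref{prop:upper} this proves (iii)$\Rightarrow$(i) and the formula $\cI_p^K=J_p$.

\subsection{The full unitary group}

Let $K=\U(d)$. By the contraction principle, applying $p$ to the outcome of $\hat E_N$ gives the rate function
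$\min_{\sigma\in p^{-1}(x)}\hat I(\rho,\sigma)$. It belongs to $\cE^K(p)$ and is therefore at most $J_p$. The
unitaries $e^{it\sigma}$ fix $\sigma$ and hence $p(\sigma)$, so the reverse inequality follows from the next
lemma. For $p=\Id$ this recovers the optimality theorem of \cite{GMPW}.

\begin{lem}
If $\sigma\in\fl$, then $S_L(\rho,\sigma)\le\hat I(\rho,\sigma)$.
\end{lem}

\begin{proof}
We may assume that $\sigma=\diag(r)$ with decreasing $r$, and that $\hat I(\rho,\sigma)<\infty$. Take
$H=t\sigma$ with $t>0$. Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $\rho_H$, and let $\omega_t$ have the
eigenvalues $r_1,\dots,r_d$ on corresponding orthonormal eigenvectors. By eigenvalue interlacing,
\[
 a_1\cdots a_j\ge\PM_j(\rho_H)=e^{t(r_1+\dots+r_j)}\PM_j(\rho).
\]
Summation by parts and (\ref{eq:keyl}) give $S(\rho_H,\omega_t)\le\hat I(\rho,\sigma)-t\tr\sigma^2$. Since
$\tr\omega_t^2=\tr\sigma^2$, Lemma \ref{lem:tilt} yields
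\[
 0\le S(\rho_H,\omega_t)+\tr(\omega_tH)\le\hat I(\rho,\sigma)-\frac t2\|\omega_t-\sigma\|_2^2 .
\]
Thus $\omega_t\to\sigma$ as $t\to\infty$, and the claim follows from (\ref{eq:SL}).
\end{proof}

\subsection{Estimating the $K$-spectrum}

The exponential behavior of isotypic measurements is described in \cite{BCV,FW} by optimization problems of
Kempf--Ness type, and our argument starts from such a problem too. We need to bring its value into the form
(\ref{eq:SL}), which bounds all covariant schemes, and to do so for degenerate states as well.

\begin{lem}\label{lem:iso}
Let $d_{\lambda,Y}$ be the dimension of the irreducible representation of $K^0\times\U(d)$ with highest weight
$(\lambda,Y)$, and suppose that $\tr(\rho\N P_\lambda P_Y)=d_{\lambda,Y}e^{-Nc}$ with $c<\infty$. Then there is
a state $\sigma$ with
\[
 \kappa(\sigma)=(Y/N,[\lambda/N]),\qquad S_K(\rho,\sigma)\le c,\qquad\|\rho-\sigma\|_1^2\le4c .
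\]
\end{lem}

\begin{proof}
\emph{Step 1: purification.} Regard $G=K^0\times\U(d)$ as a group of block diagonal matrices on $\cH\oplus\cH$.
Its Hermitian generators form a space $\fg$ with the scalar product $\langle A,B\rangle=\tr(AB)$.
Representations of $G$ are extended to $\fg$ and to the complexification $G\exp(\fg)$. Let $\pi$ be the tensor
product representation on $\cH\otimes\cH$. A unit vector $\chi\in\cH\otimes\cH$ with marginals $\chi_1,\chi_2$
has the moment
\begin{equation}\label{eq:m}
 m(\chi)=(\mu_K(\chi_1),\chi_2)\in\fg,\qquad\langle m(\chi),A\rangle=\langle\chi,\pi(A)\chi\rangle .
\end{equation}
Let $\psi$ be a unit vector with first marginal $\rho$. The operator $P_Y$ is a linear combination of
permutations in which inverse permutations have equal coefficients. Hence
$(P_Y\otimes\one)\psi\N=(\one\otimes P_Y)\psi\N$, and
\[
 \tr(\rho\N P_\lambda P_Y)=\langle\psi\N,(P_\lambda\otimes P_Y)\psi\N\rangle .
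\]
Now $P_\lambda\otimes P_Y$ is the isotypic projection for the representation $\pi_\nu$ of $G$ with highest
weight $\nu=(\lambda,Y)$. Let $v$ be a unit highest weight vector and $v_g=\pi_\nu(g)v$. By Schur's lemma the
projection equals $d_{\lambda,Y}\int_G\kb{v_g}\otimes\one\,dg$, where $\one$ acts on the multiplicity space. So
for some $g_0$ the expectation of $\kb{v_{g_0}}\otimes\one$ in $\psi\N$ is at least $e^{-Nc}$. For
$y\in\exp(\fg)$ the Cauchy--Schwarz inequality gives
\[
 \kb{v_g}\otimes\one\le\langle v_g,\pi_\nu(y)^{-1}v_g\rangle\,\pi(y)\N .
\]
For each $\epsilon>0$ the function
\[
 \varphi(g,y)=\ln\langle\psi,\pi(y)\psi\rangle+\frac1N\ln\langle v_g,\pi_\nu(y)^{-1}v_g\rangle
 +\frac\epsilon2\|\ln y\|_2^2
\]
therefore satisfies $\varphi(g_0,y)\ge-c$ for all $y\in\exp(\fg)$.

\emph{Step 2: a critical point.} The first two terms of $\varphi$ are $O(\|\ln y\|_2)$, uniformly in $g$. Hence
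$\varphi(g,\,\cdot\,)$ attains its minimum in a compact set independent of $g$. Any two points of $\exp(\fg)$
are joined by a curve
\begin{equation}\label{eq:geo}
 y_t=y^{1/2}e^{tA}y^{1/2},\qquad A\in\fg .
\end{equation}
Along it the first two terms are convex, being logarithms of positive combinations of exponentials, and the
third is strictly convex. The minimizer is therefore unique. Let $g$ maximize $\min_y\varphi(g,y)$, and let
$y=e^B$ be its minimizer. Then $\varphi(g,y)\ge-c$, and by Danskin's theorem both partial derivatives of
$\varphi$ vanish at $(g,y)$. After conjugating the Weyl chamber by $g$, we may write $v$ for $v_g$ and $\nu$
for $g\nu g^{-1}$.

\emph{Step 3: $v$ is an eigenvector of $\pi_\nu(B)$.} Put $u=\pi_\nu(y)^{-1}v$, so that $\langle v,u\rangle>0$.
Vanishing of the derivative in $g$ means that $\langle v,\pi_\nu(A)u\rangle$ is real for all $A\in\fg$. Write
$A=A_0+E+E^*$, with $A_0$ in the Cartan subalgebra and $E$ a combination of raising operators. Then
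\[
 \langle v,\pi_\nu(A)u\rangle=\langle\nu,A\rangle\langle v,u\rangle+\langle v,\pi_\nu(E)u\rangle .
\]
The last term is real for both $E$ and $iE$, so it vanishes.

We now use Kostant's quadratic equations for the highest weight orbit (cf.\ \cite{Lich}). For an orthonormal
basis $(A_i)$ of $\fg$, the operator $\Omega=\sum_i\pi_\nu(A_i)\otimes\pi_\nu(A_i)$ commutes with
$\pi_\nu(y)\otimes\pi_\nu(y)$ and has the eigenvalue $\|\nu\|_2^2$ on $v\otimes v$. Thus
$\Omega(u\otimes u)=\|\nu\|_2^2\,u\otimes u$. Contracting the first factor with $v$ gives
$\pi_\nu(\nu)u=\|\nu\|_2^2\,u$. All weights of $\pi_\nu$ have length at most $\|\nu\|_2$, so $u$ has weight
$\nu$ and is a multiple of $v$.

It follows that $\pi_\nu(B)v=\langle\nu,B\rangle v$. The unitaries $e^{itB}$ fix the ray of $v$ and hence its
moment $\nu$, which shows that $[B,\nu]=0$.

\emph{Step 4: the state.} Put $a=\langle\psi,\pi(y)\psi\rangle$ and $\chi=a^{-1/2}\pi(y^{1/2})\psi$.
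Differentiating $\varphi$ along (\ref{eq:geo}) and using Step 3, we obtain
\begin{equation}\label{eq:stat}
 m(\chi)=\nu/N-\epsilon B .
\end{equation}
With $c_\epsilon=\langle m(\chi),B\rangle-\ln a$, the inequality $\varphi(g,y)\ge-c$ becomes
\begin{equation}\label{eq:ceps}
 c_\epsilon+\frac\epsilon2\|B\|_2^2\le c .
\end{equation}
Write $B=(H,H')$ and $\omega=\chi_1$. By (\ref{eq:stat}) and $[B,\nu]=0$, the matrix $H'$ commutes with
$\chi_2$. Choose a Schmidt decomposition $\chi=\sum_j\sqrt{r_j}\,e_j\otimes e_j'$ with $H'e_j'=h_je_j'$. From
$(e^{H/2}\otimes\one)\psi=\sqrt a\,(\one\otimes e^{-H'/2})\chi$ we get $\rho_H=a\sum_jr_je^{-h_j}\kb{e_j}$, and so
\[
 S(\rho_H,\omega)+\tr(\omega H)=\sum_jr_jh_j-\ln a+\tr(\omega H)=c_\epsilon .
\]
Jensen's inequality gives $\langle\chi,\psi\rangle=\sqrt a\,\langle\chi,e^{-\pi(B)/2}\chi\rangle\ge
e^{-c_\epsilon/2}$. Hence $c_\epsilon\ge0$ and
\[
 \|\rho-\omega\|_1^2\le4\bigl(1-|\langle\chi,\psi\rangle|^2\bigr)\le4c_\epsilon\le4c .
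\]
Finally, (\ref{eq:ceps}) implies $\epsilon\|B\|_2\le\sqrt{2c\epsilon}$. Since $\chi_1$ and $\chi_2$ have the same
spectrum, (\ref{eq:stat}) shows that $\kappa(\omega)\to(Y/N,[\lambda/N])$ as $\epsilon\to0$. Any accumulation
point $\sigma$ of the states $\omega$ has the required properties.
\end{proof}

Applied to an invertible $\rho$, the lemma shows that (\ref{eq:F}) defines a POV measure on $Z$. It is
$K$-covariant, because $U\in K$ commutes with $P_Y$ and carries the isotypic component with label $[\lambda]$ to
the one with label $[U\lambda U^*]$. Only representations which occur in the symmetric power of $\cH\otimes\cH$
have non-zero probability, and their dimensions add up to at most $(N+1)^{d^2}$. For each Borel set
$\Delta\subset Z$ we therefore have
\begin{equation}\label{eq:finite}
 \tr\bigl(\rho\N\hat F_N(\Delta)\bigr)\le(N+1)^{d^2}\exp\Bigl(-N\inf_{\sigma\in\kappa^{-1}(\Delta)}
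 \max\bigl\{S_K(\rho,\sigma),\tfrac14\|\rho-\sigma\|_1^2\bigr\}\Bigr).
\end{equation}

Now let $p=q\circ\kappa$. The map $q$ is equivariant, and it is continuous because $\kappa$ is a quotient map.
The group $K^0$ acts trivially on $X$, so $S_{K_x}=S_K$ for all $x$, and $J_p(\rho,\,\cdot\,)$ is lower
semicontinuous. Consider the covariant scheme $\hat F_N(q^{-1}(\,\cdot\,))$. The first entry of the maximum in
(\ref{eq:finite}) gives the large deviation upper bound with rate function $J_p$. The second shows that the
complement of any neighborhood of $p(\rho)$ has exponentially small probability. In particular the scheme is
consistent, and Proposition \ref{prop:upper} supplies the lower bound. Together with the exponential decay
just noted, that bound gives $J_p(\rho,x)>0$ for $x\ne p(\rho)$. Since $S_K(\rho,\rho)=0$, we conclude that
$J_p\in\cE^K(p)$.

\section{Obstructions to optimality}\label{sec:obs}

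It remains to prove (ii)$\Rightarrow$(iii) in Theorem \ref{thm:main}, since (i)$\Rightarrow$(ii) is trivial. By
an \emph{$L$-invariant polynomial} we mean a real polynomial $f$ on the Hermitian matrices with
$f(UAU^*)=f(A)$ for all $U\in L$. We extend it to a complex polynomial on all matrices. Gradients are taken
with respect to the trace form.

\subsection{Improving a test}

The following proposition is the central step of the paper.

\begin{prop}\label{prop:filter}
Let $T_N$ be $L$-invariant tests which accept $\sigma\in\cS$. Let $\Phi$ be a real function on the positive
definite matrices with
\begin{equation}\label{eq:Phi}
 \limsup_{N\to\infty}\frac1N\ln\tr(A\N T_N)\le\Phi(A)\qquad\forall A>0 .
\end{equation}
Suppose that $\Phi$ is differentiable at $\rho\in\cS^\circ$, with gradient $\Gamma$ and $\tr(\rho\Gamma)=1$. If
$f(\rho\Gamma)\notin\R$ for some $L$-invariant polynomial $f$, then $D_L(\rho,\sigma)>-\Phi(\rho)$.
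\end{prop}

\begin{proof}
\emph{Step 1: a filter which leaves $\sigma$ undisturbed.} For some $k$ there is a Hermitian, $L$-invariant
operator $F$ on $\cH^{\otimes k}$ with $f(A)=\tr(FA^{\otimes k})$ for all matrices $A$ of trace one. Let $f_N$
be the average of $F$ over all ordered $k$-tuples of distinct factors of $\cH\N$. It is Hermitian and
$L$-invariant, and $\|f_N\|\le\|F\|$. In the state $\sigma\N$ it has mean $f(\sigma)$ and variance $O(1/N)$,
since disjoint tuples are uncorrelated.

Put $\zeta=f(\rho\Gamma)$. As $1$ and $\zeta$ form a real basis of $\C$, there are real numbers
$\beta_0,\beta_1$ for which
\[
 h(z)=\bigl(z-f(\sigma)\bigr)^4(\beta_0+\beta_1z)^2\quad\text{satisfies}\quad h(\zeta)=1 .
\]
For $\epsilon>0$ define $Q_N=\exp(-\epsilon Nh(f_N))$. Since $h\ge0$ on $\R$, the $Q_NT_NQ_N$ are $L$-invariant
tests. In the state $\sigma\N$ we have $|f_N-f(\sigma)|\le N^{-1/3}$ with probability tending to one, and then
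$Nh(f_N)=O(N^{-1/3})$. Hence $\tr(\sigma\N(\one-Q_N)^2)\to0$, and the new tests accept $\sigma$. We will show
that for small $\epsilon$
\begin{equation}\label{eq:gain}
 \limsup_{N\to\infty}\frac1N\ln\tr(\rho\N Q_NT_NQ_N)\le\Phi(\rho)-\epsilon ,
\end{equation}
which proves the proposition.

\emph{Step 2: concentration.} Put $R=(\rho^{1/2})\N$, $\xi=T_N^{1/2}R$ and $\tau=\rho^{1/2}\Gamma\rho^{1/2}$.
Since $\tr\tau=1$, the Hermitian matrices have a basis $\one,X_1,\dots,X_{d^2-1}$ with $\tr(\tau X_i)=0$ and
$\|X_i\|\le1$. Let $\Pi_i(\eta)$ be the spectral projection for $|\bar X_i|>\eta$. For $t>0$,
\[
 \|\xi\Pi_i(\eta)\|_2^2\le e^{-Nt\eta}\sum_\pm\tr\bigl((\rho^{1/2}e^{\pm tX_i}\rho^{1/2})\N T_N\bigr).
\]
Differentiability gives $\Phi(\rho^{1/2}e^{\pm tX_i}\rho^{1/2})=\Phi(\rho)+o(t)$. By (\ref{eq:Phi}), with $t$
small, there is thus for each $\eta>0$ a $c>0$ such that for all $i$ and all large $N$
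\begin{equation}\label{eq:conc}
 \|\xi\Pi_i(\eta)\|_2\le e^{N(\Phi(\rho)/2-c)} .
\end{equation}

\emph{Step 3: powers of the conjugated observable.} Let $B=R^{-1}f_NR-\zeta\one$. This is the average over
$k$-tuples of the fixed operator
\[
 \tilde F=(\rho^{-1/2})^{\otimes k}F(\rho^{1/2})^{\otimes k}-\zeta\one .
\]
In particular $\|B\|\le b$, with $b\ge1$ independent of $N$. Expand $\tilde F$ in tensor products of the basis
from Step 2. The coefficient of the identity is
\[
 \tr(\tilde F\tau^{\otimes k})=f(\rho^{1/2}\tau\rho^{-1/2})-\zeta=0 .
\]
The average over $k$-tuples of a tensor product $A_1\otimes\dots\otimes A_k$ differs from
$\bar A_1\cdots\bar A_k$ by $O(1/N)$ in norm. Therefore
\begin{equation}\label{eq:B}
 B=\sum_i\bar X_iC_i+C_0/N,
\end{equation}
with operators $C_0,C_1,\dots$ whose norms are bounded uniformly in $N$.

An operator on $l$ tensor factors has no matrix elements between eigenspaces of $\bar X_i$ whose eigenvalues
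differ by more than $2l/N$. The power $B^j$ is a sum of operators on at most $kj$ factors. For
$j\le\eta N/(2k)$ we thus have $B^j\Pi_i(2\eta)=\Pi_i(\eta)B^j\Pi_i(2\eta)$. With $a_j=\|\xi B^j\|_2$, this and
(\ref{eq:conc}) give
\[
 \|\xi B^j\bar X_i\|_2\le2\eta\,a_j+\|\xi B^j\Pi_i(2\eta)\|_2\le2\eta\,a_j+b^je^{N(\Phi(\rho)/2-c)} .
\]
By (\ref{eq:B}) there is a constant $C$, independent of $\eta$, $j$ and $N$, such that for large $N$
\[
 a_{j+1}\le C\eta\,a_j+Cb^je^{N(\Phi(\rho)/2-c)},\qquad j\le\eta N/(2k).
\]
Choose $0<\delta\le1$ with $\operatorname{Re}h(z)\ge1/2$ for $|z-\zeta|\le2\delta$, and put $\eta=\delta/C$.
Iteration yields
\[
 a_j\le\delta^ja_0+Cjb^je^{N(\Phi(\rho)/2-c)},\qquad j\le\eta N/(2k).
\]
For larger $j$ we use $a_j\le b^ja_0\le(eb)^je^{-\eta N/(2k)}a_0$. Moreover $a_0\le e^{N\Phi(\rho)/2+o(N)}$ by
(\ref{eq:Phi}). With $c_1=\min\{c,\eta/(2k)\}$ we arrive at
\begin{equation}\label{eq:aj}
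 a_j\le e^{N\Phi(\rho)/2+o(N)}\bigl(\delta^j+(eb)^je^{-c_1N}\bigr)\qquad\forall j\ge0,
\end{equation}
where the term $o(N)$ does not depend on $j$. None of the constants depends on $\epsilon$.

\emph{Step 4: summation.} Expand $\exp(-\epsilon Nh(z))=\sum_jq_j(z-\zeta)^j$, and let $M$ be the maximum of
$|h|$ on the circle $|z-\zeta|=2eb$. Cauchy's estimates give
\[
 |q_j|\le(2\delta)^{-j}e^{-\epsilon N/2}\quad\text{and}\quad|q_j|\le(2eb)^{-j}e^{\epsilon MN}.
\]
Choose $\epsilon>0$ with $\epsilon(M+1/2)\le c_1$. Since $T_N^{1/2}Q_NR=\sum_jq_j\,\xi B^j$, we can use one
estimate for each term in (\ref{eq:aj}) and obtain
\[
 \tr(\rho\N Q_NT_NQ_N)^{1/2}=\|T_N^{1/2}Q_NR\|_2\le\sum_j|q_j|a_j\le4e^{N(\Phi(\rho)-\epsilon)/2+o(N)} .
\]
This is (\ref{eq:gain}).
\end{proof}

\subsection{Regularity and conservation laws}

No smoothness has been assumed for rate functions. The next lemma shows that they have enough of it for
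Proposition \ref{prop:filter} to apply. The continuity statement in it sharpens the results of
\cite[Section 4.1]{Keyl}, by the same method of comparing tensor powers.

\begin{lem}\label{lem:reg}
Let $I\in\cE^K(p)$ and $x\in X$. The function $\Phi(A)=\ln\tr A-I(A/\tr A,x)$ is finite and locally Lipschitz on
the positive definite matrices, and differentiable at almost every $\rho\in\cS^\circ$. At such a point its
gradient $\Gamma$ satisfies
\begin{equation}\label{eq:grad}
 \|\rho^{1/2}\Gamma\rho^{1/2}-\rho\|_2^2\le2I(\rho,x).
\end{equation}
If in addition $I(\rho,x)=\cI^K_p(\rho,x)$, then $f(\rho\Gamma)\in\R$ for all $K_x$-invariant polynomials $f$.
\end{lem}

\begin{proof}
The LDP and lower semicontinuity in $x$ imply
\[
 \Phi(A)=\lim_{r\downarrow0}\limsup_{N\to\infty}\frac1N\ln\tr\bigl(A\N E_N(B_r(x))\bigr).
\]
If $A\ge a\one$ and $p(\sigma)=x$, then $A\ge a\sigma$, so consistency gives $\Phi(A)\ge\ln a$. The formula also
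shows that $\Phi$ is monotone, and we have $\Phi(e^tA)=\Phi(A)+t$. Thus $e^{-t}A\le A'\le e^tA$ implies
$|\Phi(A)-\Phi(A')|\le t$, and $\Phi$ is locally Lipschitz. Rademacher's theorem and the scaling property give
differentiability at almost every $\rho\in\cS^\circ$, with $\tr(\rho\Gamma)=1$.

For Hermitian $B$ the function $t\mapsto\Phi(\rho^{1/2}e^{tB}\rho^{1/2})$ is convex, because the traces in the
formula are non-negative combinations of exponentials in $t$. With $\tau=\rho^{1/2}\Gamma\rho^{1/2}$ we get
\[
 -I(\rho,x)+\tr(\tau B)\le\Phi(\rho^{1/2}e^B\rho^{1/2})\le\ln\tr(\rho e^B)\le\tr(\rho B)+\tfrac12\|B\|_2^2 ,
\]
where the last step is Hoeffding's lemma. The choice $B=\tau-\rho$ proves (\ref{eq:grad}).

If $I(\rho,x)=\cI_p^K(\rho,x)$, Theorem \ref{thm:sup} provides a $\sigma\in p^{-1}(x)$ with
$D_{K_x}(\rho,\sigma)=-\Phi(\rho)$. The tests of Lemma \ref{lem:shrink} accept $\sigma$ and satisfy
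(\ref{eq:Phi}). A non-real value $f(\rho\Gamma)$ would contradict Proposition \ref{prop:filter}.
\end{proof}

Each real polynomial $f$ defines the mean-field Hamiltonian equation
\[
 \dot\rho=v_f(\rho)=-i[\nabla f(\rho),\rho].
\]
Its flow preserves the spectrum and exists for all times.

\begin{prop}\label{prop:flow}
Assume condition (ii) of Theorem \ref{thm:main}. Let $\sigma\in\cS^\circ$, and let $f$ be a
$K_{p(\sigma)}$-invariant polynomial. Then $p$ is constant on the trajectory of $v_f$ through $\sigma$.
\end{prop}

\begin{proof}
Let $I$ be as in (ii) and $x=p(\sigma)$. Choose $a>0$ such that $\sigma$ lies in the open, flow invariant set
$\cS_a=\{\rho\in\cS\,|\,\rho>a\one\}$. On this set $I(\,\cdot\,,x)\le-\ln a$. At almost every $\rho\in\cS_a$,
Equation (\ref{eq:grad}) gives $\|\rho\Gamma-\rho\|_2^2\le2I(\rho,x)/a$, and Taylor's formula gives
\[
 0=\operatorname{Im}f(\rho\Gamma)=\operatorname{Im}\tr\bigl(\nabla f(\rho)\rho\Gamma\bigr)+O\bigl(I(\rho,x)\bigr)
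 =\tfrac12\tr\bigl(\Gamma v_f(\rho)\bigr)+O\bigl(I(\rho,x)\bigr),
\]
with uniform constants. The derivative of $I(\,\cdot\,,x)$ along $v_f$ is $-\tr(\Gamma v_f)$. Its absolute value
is therefore at most $CI(\,\cdot\,,x)$ outside a null set, for some constant $C$.

The flow consists of diffeomorphisms. By Fubini's theorem, for almost every initial point the trajectory
$\rho(t)$ meets this null set only for a null set of times. Since $t\mapsto I(\rho(t),x)$ is locally Lipschitz,
Gronwall's inequality gives
\[
 I(\rho(t),x)\le e^{C|t|}I(\rho(0),x).
\]
By continuity this holds for all initial points in $\cS_a$. For $\rho(0)=\sigma$ the right hand side vanishes,
so $p(\rho(t))=x$ for all $t$.
\end{proof}

\subsection{Generic states}

The reason for the special role of $\U(d)$ is that every state commutes with a maximal torus of it. For a
proper subgroup, by contrast, a generic state has no symmetry at all. Let $W$ be the set of invertible states
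with simple spectrum which commute with no element of $K\setminus\U(1)$.

\begin{lem}\label{lem:generic}
If $K\ne\U(d)$, then $W$ is open and dense in $\cS$.
\end{lem}

\begin{proof}
By the principal orbit theorem it suffices to show that a principal stabilizer for the action of $K$ on the
Hermitian matrices of trace one consists of phases. Suppose that it contains a non-scalar $h$. Then every state
commutes with some $K$-conjugate of $h$.

Fix a diagonal state $\sigma_0$ with simple spectrum. For each $U\in\U(d)$ there is a $k\in K$ such that
$U^*khk^*U$ commutes with $\sigma_0$. This matrix is then one of the finitely many diagonal conjugates
$w_i^*hw_i$ of $h$. If $C$ is the centralizer of $h$ in $\U(d)$, it follows that $\U(d)=\bigcup_iKCw_i$. Hence
the closed set $KC$ has interior points, and the $K$-orbit of $h$ is open and closed in the connected conjugacy
class $\U(d)/C$. So $K$ contains the whole class. Since $\U(d)/\U(1)$ is simple, this implies $K=\U(d)$.
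\end{proof}

Let $\mathcal T_\sigma=\{-i[B,\sigma]\,|\,B=B^*\}$ be the tangent space at $\sigma$ to the manifold of states
with spectrum $s(\sigma)$.

\begin{lem}\label{lem:span}
Let $L\subset K$ be a symmetry group. If $f$ is an $L$-invariant polynomial, the flow of $v_f$ conserves
$\mu_L$. For $\sigma\in W$ we have
\begin{gather}
 \{v_f(\sigma)\,|\,f\text{ an $L$-invariant polynomial}\}=\{v\in\mathcal T_\sigma\,|\,\mu_L(v)=0\},
 \label{eq:span}\\
 \mu_K(\mathcal T_\sigma)=\{H\in\fk\,|\,\tr H=0\}.\label{eq:onto}
\end{gather}
\end{lem}

\begin{proof}
The identity
\begin{equation}\label{eq:dual}
 \tr\bigl(H(-i[B,\sigma])\bigr)=\tr\bigl(B\,i[H,\sigma]\bigr)
\end{equation}
shows that $\mu_L(-i[B,\sigma])=0$ if and only if $B$ is normal to the $L$-orbit of $\sigma$. Gradients of
invariant functions are normal to the orbits, which proves the conservation law and one inclusion in
(\ref{eq:span}).

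If $\sigma\in W$, its stabilizer in $L/\U(1)$ is trivial. By the slice theorem every normal vector is then the
gradient at $\sigma$ of a smooth invariant function. Approximate this function by polynomials in the $C^1$ norm
on a large invariant ball, and average over $L$. This shows that the gradients of invariant polynomials form a
dense linear subspace of the normal space, hence all of it. Equation (\ref{eq:span}) follows.

By (\ref{eq:dual}), an element $H\in\fk$ is orthogonal to $\mathcal T_\sigma$ if and only if $[H,\sigma]=0$. For
$\sigma\in W$ this means that $H$ is scalar, which proves (\ref{eq:onto}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Assume (ii) and $K\ne\U(d)$. We have to show that $p$ is constant on the fibers of $\kappa$. Steps 2 and 3 adapt
the known principle that functions which Poisson commute with all invariants are functions of the moment map;
cf.\ \cite{KL}.

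\emph{Step 1: $p$ is invariant under $K^0$.} The $K$-invariant polynomial $f(A)=\frac12\tr(\mu_K(A)^2)$ has
gradient $\mu_K(A)$. By Lemma \ref{lem:span} its trajectories are $e^{-it\mu_K(\omega)}\omega
e^{it\mu_K(\omega)}$. Proposition \ref{prop:flow} therefore implies
\begin{equation}\label{eq:self}
 e^{it\mu_K(\omega)}\in K_{p(\omega)}\qquad\forall\omega\in\cS^\circ\ \forall t\in\R .
\end{equation}
Let $\sigma\in W$ and $L=K_{p(\sigma)}$, and let $H\in\fk$ be orthogonal to $\fl$. Then $H$ is traceless, and by
(\ref{eq:onto}) we have $H=\mu_K(v)$ for some $v\in\mathcal T_\sigma$. Since $\mu_L(v)=\mu_L(H)=0$, Equation
(\ref{eq:span}) gives an $L$-invariant polynomial whose trajectory $\sigma(t)$ starts at $\sigma$ with velocity
$v$. By Proposition \ref{prop:flow}, $p$ is constant on this trajectory, so (\ref{eq:self}) shows that
$\mu_K(\sigma(t))\in\fl$ for all $t$. Differentiating at $t=0$ gives $H\in\fl$, hence $H=0$.

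Thus $\fl=\fk$, and $p(U\sigma U^*)=p(\sigma)$ for all $U\in K^0$ and $\sigma\in W$. By Lemma \ref{lem:generic}
and continuity this extends to all $\sigma\in\cS$.

\emph{Step 2: $p$ takes finitely many values on each set $W\cap\kappa^{-1}(z)$.} Let $z=(r,[\xi])$ and
\[
 M=\{\sigma\in W\,|\,s(\sigma)=r,\ \mu_K(\sigma)=\xi\}.
\]
By (\ref{eq:onto}), $M$ is a manifold, possibly empty. By (\ref{eq:span}), the vector fields $v_f$ with
$K$-invariant $f$ are tangent to $M$ and span all its tangent spaces. Compositions of their flows therefore
carry any point of $M$ to all points of a neighborhood in $M$. By Proposition \ref{prop:flow}, $p$ is locally
constant on $M$. The set $M$ is semialgebraic, so it has finitely many components. Every point of
$W\cap\kappa^{-1}(z)$ is $K^0$-conjugate to a point of $M$, and the claim follows from Step 1.

\emph{Step 3: all fibers.} The first marginal defines a continuous surjection from the projective space of
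$\cH\otimes\cH$ onto $\cS$. Its composition with $\kappa$ sends $\chi$ to the orbit of the moment (\ref{eq:m})
under $K^0\times\U(d)$. Theorem \ref{thm:knop} therefore implies that $\kappa:\cS\to Z$ is open and has connected
fibers.

Let $(O_n)$ be a countable base of the topology of $\cS$. The set $\kappa(O_n\cap W)$ is open, and it is dense in
$\kappa(O_n)$. Hence $\kappa(O_n)\setminus\kappa(O_n\cap W)$ is nowhere dense in $Z$. By Baire's theorem the
complement $Z'$ of the union of these sets is dense. For $z\in Z'$, each $O_n$ which meets $\kappa^{-1}(z)$
also meets $W\cap\kappa^{-1}(z)$, so the latter set is dense in the fiber. By Step 2, $p$ takes finitely many
values on the fiber. Since the fiber is connected, $p$ is constant on it.

Finally, let $\sigma,\sigma'$ be any states with $\kappa(\sigma)=\kappa(\sigma')$, and let $O,O'$ be open
neighborhoods of them. The non-empty open set $\kappa(O)\cap\kappa(O')$ meets $Z'$, so $p(O)$ meets $p(O')$.
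Shrinking the neighborhoods gives $p(\sigma)=p(\sigma')$. This completes the proof.\qed

\medskip
\noindent\emph{Proof of Corollary \ref{cor:jump}.} Take $W$ as above. For $\sigma\in W$ we have $K_\sigma=\U(1)$,
so item 1 follows from Theorem \ref{thm:sup} and Stein's Lemma. For item 2, consider the function $\Phi$ of
Lemma \ref{lem:reg} with $x=\sigma$. Suppose that it is differentiable at $\rho\in\cS^\circ$ and that
$I(\rho,\sigma)=S(\rho,\sigma)$. All real linear functions are $\U(1)$-invariant, so by that lemma $\rho\Gamma$
is Hermitian, that is, $[\rho,\Gamma]=0$. Moreover $\Phi(A)\ge-S(A,\sigma)$, with equality at $\rho$. Hence
$\Gamma$ is the gradient of $A\mapsto\tr(\sigma\ln A)$ at $\rho$, which means that
$\sigma=\int_0^1\rho^t\Gamma\rho^{1-t}dt$. Thus $\rho$ commutes with $\sigma$. Since $\sigma$ is not scalar, such
states $\rho$ form a null set.\qed

\appendix
\section{Some standard material}\label{sec:app}

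\emph{Large deviations} \cite{DZ}. Probability measures $P_N$ on a compact metric space satisfy the LDP with the
lower semicontinuous rate function $I$ if
\[
 \limsup_{N\to\infty}\frac1N\ln P_N(\Delta)\le-\inf_\Delta I,\qquad
 \liminf_{N\to\infty}\frac1N\ln P_N(\Delta')\ge-\inf_{\Delta'}I
\]
for all closed $\Delta$ and all open $\Delta'$. By Varadhan's theorem and its converse, this is equivalent to the
Laplace principle: $-N^{-1}\ln\int e^{-Ng}dP_N\to\min(I+g)$ for all continuous $g$. By the contraction
principle, the images of the $P_N$ under a continuous map $q$ satisfy the LDP with rate function
$x\mapsto\min_{q^{-1}(x)}I$.

\begin{thm}[Stein's Lemma \cite{HP,ON}]
For states $\rho,\sigma$ and $0<\epsilon<1$, let $\beta_N$ be the minimum of $\tr(\rho\N T)$ over all tests with
$\tr(\sigma\N T)\ge1-\epsilon$. Then $-N^{-1}\ln\beta_N\to S(\rho,\sigma)$.
\end{thm}

\begin{thm}[{\cite[Theorems 2.2 and 4.2]{Knop}}]\label{thm:knop}
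Let a compact connected Lie group $G$ act on a compact connected symplectic manifold $M$, with equivariant moment
map $m:M\to\fg^*$. The induced map $M\to\fg^*/G$ has connected fibers and is open onto its image.
\end{thm}

The connectedness of the fibers is due to Kirwan.

\emph{Compact group actions} \cite{Bredon}. For a smooth action of a compact Lie group on a connected manifold
there is a subgroup, the principal stabilizer, such that every stabilizer contains a conjugate of it, with
equality exactly on an open dense set. By the slice theorem, an orbit with trivial stabilizer has an invariant
neighborhood which is equivariantly the product of the group with a ball in the normal space.

\emph{Semialgebraic sets} \cite{BCR}. Compact matrix groups are real algebraic. Sets defined from polynomial
equations and inequalities by Boolean operations and quantifiers are semialgebraic, and have finitely many
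connected components.

\emph{Convexity and minimization.} For $y>0$ and Hermitian $A\ne0$, the function
$t\mapsto\|\ln(y^{1/2}e^{tA}y^{1/2})\|_2^2$ is strictly convex. It is a squared distance along a geodesic in the
non-positively curved space of positive definite matrices \cite[Chapter 6]{Bhatia}. We use Danskin's theorem
\cite{Danskin} in the following form. If $\varphi(g,y)$ is smooth and has for each $g$ a unique minimizer $y(g)$,
lying in a fixed compact set, then $\min_y\varphi(g,y)$ is differentiable with derivative
$\partial_g\varphi(g,y(g))$.

\begin{thebibliography}{99}
\bibitem{Bahadur} R. R. Bahadur, \emph{Some Limit Theorems in Statistics}, SIAM (1971).
\bibitem{Bhatia} R. Bhatia, \emph{Positive Definite Matrices}, Princeton University Press (2007).
\bibitem{Sanov} I. Bjelakovi\'c, J.-D. Deuschel, T. Kr\"uger, R. Seiler, R. Siegmund-Schultze and A. Szko{\l}a,
A quantum version of Sanov's theorem, Commun. Math. Phys. 260, 659 (2005).
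\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer (1998).
\bibitem{BCV} A. Botero, M. Christandl and P. Vrana, Large deviation principle for moment map estimation,
arXiv:2004.14504.
\bibitem{Bredon} G. E. Bredon, \emph{Introduction to Compact Transformation Groups}, Academic Press (1972).
\bibitem{Danskin} J. M. Danskin, \emph{The Theory of Max-Min}, Springer (1967).
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer
(1998).
\bibitem{FW} C. Franks and M. Walter, Minimal length in an orbit closure as a semiclassical limit,
arXiv:2004.14872.
\bibitem{GMPW} A. Grootveld, A. Maloney, J. Pollack and P. Wu, The optimal rate function in covariant quantum
state tomography, arXiv:2606.16948.
\bibitem{Hayashi} M. Hayashi, Two quantum analogues of Fisher information from a large deviation viewpoint of
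quantum estimation, J. Phys. A 35, 7689 (2002).
\bibitem{HC} M. Hayashi and H.-C. Cheng, Quantum hypothesis testing with covariant measurements,
arXiv:2611.35770.
\bibitem{HMH} F. Hiai, M. Mosonyi and M. Hayashi, Quantum hypothesis testing with group symmetry,
arXiv:0904.0704.
\bibitem{HP} F. Hiai and D. Petz, The proper formula for relative entropy and its asymptotics in quantum
probability, Commun. Math. Phys. 143, 99 (1991).
\bibitem{KL} Y. Karshon and E. Lerman, The centralizer of invariant functions and division properties of the
moment map, Illinois J. Math. 41, 462 (1997).
\bibitem{Keyl} M. Keyl, Quantum state estimation and large deviations, Rev. Math. Phys. 18, 19 (2006);
arXiv:quant-ph/0412053.
\bibitem{KW} M. Keyl and R. F. Werner, Estimating the spectrum of a density operator, Phys. Rev. A 64, 052311
(2001).
\bibitem{Knop} F. Knop, Convexity of Hamiltonian manifolds, J. Lie Theory 12, 571 (2002); arXiv:math/0112144.
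\bibitem{Lich} W. Lichtenstein, A system of quadrics describing the orbit of the highest weight vector, Proc.
Amer. Math. Soc. 84, 605 (1982).
\bibitem{NK} M. A. Nielsen and J. Kempe, Separable states are more disordered globally than locally, Phys. Rev.
Lett. 86, 5184 (2001).
\bibitem{ON} T. Ogawa and H. Nagaoka, Strong converse and Stein's lemma in quantum hypothesis testing, IEEE
Trans. Inf. Theory 46, 2428 (2000).
\end{thebibliography}

\end{document}
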